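# Stability of metric regularity under set-valued perturbations via nested balls, with application to Newton's method for generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Adly, Ngai and Vu on the stability of semi-local metric regularity in Banach spaces. If a mapping is regular with modulus $\kappa$, then a closed mapping which is close to it at a rate $\mu<\kappa^{-1}$, in Ioffe's sense, is regular with modulus $\kappa/(1-\kappa\mu)$ for suitably smaller radii. The proof keeps the original constants and rests only on the nested ball principle. The same argument gives the local stability theorem of these authors. It also shortens the proofs of their two convergence theorems for a Newton-type scheme, for which the approximating multifunctions are assumed to have closed graphs.

**Keywords** Metric regularity · Set-valued perturbation · Generalized equation · Newton's method

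## 1 Introduction

Metric regularity turns a small residual into a nearby solution, and much of variational analysis depends on this fact (see [7, 9]). Its prototypes are the open mapping theorem and the theorem of Lyusternik and Graves [2, 4]. A mapping $\Phi:X\rightrightarrows Y$ is *metrically regular* on $V\subset X\times Y$ with modulus $\kappa>0$ when
$$d\big(x,\Phi^{-1}(y)\big)\leqslant\kappa\, d\big(y,\Phi(x)\big)\quad\text{for all }(x,y)\in V.\tag{1}$$

Locally, this property survives the addition of a function with a small Lipschitz constant [3, 7]. To treat perturbations which are not sums, Ioffe [8] introduced a measure of closeness between two multifunctions and proved a global stability theorem. Ngai and Théra [14] approached the subject through error bounds. Adly, Ngai and Vu [1, Theorem 1] then obtained the semi-local theorem which is the main object of this paper.

The only proof of that statement known to us is the one in [1]. It constructs four interlocking sequences under three induction hypotheses, with two slack parameters. It then sums geometric series to keep the iterates in the domain of the assumptions, to prove convergence, and to estimate the limit. The other standard route to results of this kind goes through Ekeland's principle and a regularity criterion on the graph, equipped with an auxiliary metric (see [9, Theorem 2.47] and [10]).

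Our proof has one inductive statement: *a ball whose centre has a small residual, relative to the radius, contains a ball of the same kind whose radius is $\kappa\mu$ times as large*. This inclusion gives the localization, the convergence and the exact modulus at once. Only a centre and a radius pass from one step to the next. No series, variational principle, regularity criterion or fixed point theorem is used.

The ingredients are not new. The correction which produces the next centre is the Lyusternik–Graves step, in the form used in [1]. Systems of balls appear in Dmitruk, Milyutin and Osmolovskii [2]. Our passage to the limit is an elementary instance of the induction method of Pták [15] and Khanh [11]; the closest formulation is that of Khanh, Kruger and Thao [12, Section 2.1]. The contribution here is the reduction of the theorems of [1] to this scheme.

Section 2 contains the proof of the main theorem and of its local counterpart. In Section 3 we recover the convergence results of [1] for the generalized equation
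$$0\in f(x)+F(x)\tag{2}$$
and the iteration
$$0\in f(x_k)+Df(x_k)(x_{k+1}-x_k)+H(x_k)(x_{k+1}-x_k)+F(x_k),\tag{3}$$
which extends a method of Gaydu and Geoffroy [5]. There, a scaling argument removes the need for the local stability theorem. Two examples close the paper.

## 2 Stability of Metric Regularity

In this section $X$ is a Banach space and $Y$ is a normed space. We write $\mathbb B_X(x,r)$ and $\bar{\mathbb B}_X(x,r)$ for open and closed balls, and $\bar{\mathbb B}_Y$ for the closed unit ball of $Y$. By convention, $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. A mapping is *closed* if its graph is closed. For $\Phi,\Psi:X\rightrightarrows Y$, put
$$V_{r,s}(\Phi,\bar x)=\big\{(x,y):\ \|x-\bar x\|\leqslant r,\ d(y,\Phi(x))\leqslant s\big\}$$
and
$$\sigma_{\Phi,\Psi}(u,\rho)=\sup_{z\in\Psi(u)}\ \inf_{w\in\Phi(u)}\ \sup_{\|v-u\|\leqslant\rho,\ \zeta\in\Phi(v)}d\big(\zeta+z-w,\Psi(v)\big).\tag{4}$$
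This is Ioffe's measure of closeness, as given in [1, (6)], with the innermost infimum written as a distance.

The main result is [1, Theorem 1]. The closedness of $\Phi$ and the completeness of $Y$, which are assumed there, are not needed.

**Theorem 1 (semi-local stability)** *Let $\Phi,\Psi:X\rightrightarrows Y$, with $\Psi$ closed, and let $\bar x\in X$. Let $r,s,r',s',\kappa,\mu$ be positive numbers with $\kappa\mu<1$. Set $\tau=\kappa/(1-\kappa\mu)$, and assume that*
$$r'+\tau s'<r,\qquad s'<s.\tag{5}$$
*Suppose that*

(i) *$\Phi$ is metrically regular on $V_{r,s}(\Phi,\bar x)$ with modulus $\kappa$;*

(ii) *$\sigma_{\Phi,\Psi}(u,\rho)\leqslant\mu\rho$ for all $u\in\bar{\mathbb B}_X(\bar x,r)$ and $0<\rho\leqslant\kappa s$.*

*Then $\Psi$ is metrically regular on $V_{r',s'}(\Psi,\bar x)$ with modulus $\tau$.*

*Proof* Put $q=\kappa\mu$, so that $\kappa+\tau q=\tau$, and fix $(x,y)\in V_{r',s'}(\Psi,\bar x)$. Call a ball $\bar{\mathbb B}_X(u,\tau t)$ *admissible* if it lies in $\bar{\mathbb B}_X(\bar x,r)$ and $d(y,\Psi(u))<t\leqslant s$.

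We claim that every admissible ball $\bar{\mathbb B}_X(u,\tau t)$ contains an admissible ball $\bar{\mathbb B}_X(v,\tau qt)$. Choose $z\in\Psi(u)$ and $\rho$ with $\kappa\|y-z\|<\rho<\kappa t$. By (ii), $\sigma_{\Phi,\Psi}(u,\rho)<qt$, so there is $w\in\Phi(u)$ such that
$$d\big(\zeta+z-w,\Psi(v)\big)<qt\quad\text{whenever }\|v-u\|\leqslant\rho,\ \zeta\in\Phi(v).\tag{6}$$
The point $\zeta=y-z+w$ satisfies $d(\zeta,\Phi(u))\leqslant\|y-z\|<s$, so (i) gives $v\in\Phi^{-1}(\zeta)$ with $\|v-u\|<\rho$. Now (6) reads $d(y,\Psi(v))<qt$. The new ball lies in the old one because $\|v-u\|+\tau qt<\kappa t+\tau qt=\tau t$. This proves the claim.

By (5), the ball $\bar{\mathbb B}_X(x,\tau t)$ is admissible for every $t>d(y,\Psi(x))$ close enough to $d(y,\Psi(x))$. Starting from it, the claim yields nested admissible balls $\bar{\mathbb B}_X(u_n,\tau q^nt)$. Since $X$ is complete, their centres converge to some $x^*\in\bar{\mathbb B}_X(x,\tau t)$. Since $d(y,\Psi(u_n))\to0$ and $\Psi$ is closed, $y\in\Psi(x^*)$. Thus $d(x,\Psi^{-1}(y))\leqslant\tau t$, and it remains to let $t\downarrow d(y,\Psi(x))$. □

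If $\Phi$ is regular only near a point of its graph, one more triangle inequality is needed. The last assertion below is [1, Theorem 2].

**Theorem 2 (local stability)** *Let $\Phi,\Psi:X\rightrightarrows Y$, with $\Psi$ closed, and let $\bar y\in\Phi(\bar x)$, $\bar z\in\Psi(\bar x)$. Let $r,s,\kappa,\mu,\delta,\nu$ be positive numbers with $\kappa\mu<1$. Set $\tau=\kappa/(1-\kappa\mu)$, and assume that*
$$\tau\nu<r,\qquad\delta+(1+\kappa\mu)\nu<s.$$
*Suppose that $\Phi$ is metrically regular on $\mathbb B_X(\bar x,r)\times\mathbb B_Y(\bar y,s)$ with modulus $\kappa$, and that for all $u\in\mathbb B_X(\bar x,r)$ and $0<\rho<r$,*
$$\sigma_{\Phi,\Psi}(u,\rho)\leqslant\mu\rho,\qquad\inf_{a\in\Phi(u)}\sup_{b\in\Psi(u)}\|(b-\bar z)-(a-\bar y)\|\leqslant\delta.\tag{7}$$
*Then $d(x,\Psi^{-1}(y))\leqslant\tau d(y,\Psi(x))$ whenever $\|x-\bar x\|<r-\tau\nu$, $\|y-\bar z\|<\nu$ and $d(y,\Psi(x))<\nu$. In particular, this holds for $x=\bar x$ and every $y\in\mathbb B_Y(\bar z,\nu)$.*

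*Proof* Repeat the preceding proof, defining admissible balls with $\mathbb B_X(\bar x,r)$ and $\nu$ in place of $\bar{\mathbb B}_X(\bar x,r)$ and $s$. The initial ball is admissible for $d(y,\Psi(x))<t\leqslant\nu$. Since $\rho<\kappa\nu<r$, we again obtain (6). The only thing to check is that the regularity of $\Phi$ applies at $(u,y-z+w)$.

By (7), there is $a\in\Phi(u)$ such that $\|(b-\bar z)-(a-\bar y)\|<s-(1+q)\nu$ for all $b\in\Psi(u)$. By (6) with $v=u$ and $\zeta=a$, some $b\in\Psi(u)$ satisfies $\|a+z-w-b\|<q\nu$. Hence
$$\|y-z+w-\bar y\|\leqslant\|y-\bar z\|+\|a+z-w-b\|+\|(b-\bar z)-(a-\bar y)\|<s,$$
as required. □

## 3 Convergence of the Newton-Type Scheme

From now on $X$ and $Y$ are Banach spaces, $f:X\to Y$ is of class $C^1$, and $F:X\rightrightarrows Y$ is closed. For each $z\in X$, the graph of $H(z):X\rightrightarrows Y$ is a *closed* cone containing the origin. The same is then true of
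$$\Psi_z=Df(z)+H(z).$$
The closedness of $H(z)$ is not listed in [1, Theorems 3 and 4]. It is used there when the stability theorems are applied, and Example 2 shows that Theorem 3 fails without it.

We call $v$ a *Newton step* at $z$ if $-f(z)-y\in\Psi_z(v)$ for some $y\in F(z)$. Thus (3) says that $x_{k+1}-x_k$ is a Newton step at $x_k$.

**Theorem 3 (semi-local convergence)** *Let $x\in X$, let $r,s,\tau,\lambda,L,\rho_0,\varepsilon_0$ be positive, and put $\Omega_x=\bar{\mathbb B}_X(x,r)$ and $\alpha=\min\{\tau s,\varepsilon_0\}$. Suppose that $Df$ is $L$-Lipschitz on $\Omega_x$ and that*
$$F(z')\subset F(z)+H(z)(z'-z)+\rho_0\|z'-z\|\bar{\mathbb B}_Y\tag{8}$$
*for $z,z'\in\Omega_x$ with $\|z'-z\|\leqslant\varepsilon_0$. Assume also that*

(i) *$\Psi_x$ is metrically regular on $V_{r,s}(\Psi_x,0)$ with modulus $\tau$;*

(ii) *$d(0,f(x)+F(x))<\alpha/\tau$;*

(iii) *$\sigma_{H(x),H(z)}(u,\rho)\leqslant\lambda\|x-z\|\rho$ for $z\in\Omega_x$, $\|u\|\leqslant r$ and $0<\rho\leqslant\tau s$;*

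(iv) *there is a convex $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ such that $\|h+h'\|\leqslant\omega(t)$ whenever $z,z'\in\Omega_x$, $\|v\|\leqslant t\leqslant\varepsilon_0$, $h\in H(z)(v)$ and $h'\in H(z')(-v)$;*

(v) *$\tau(L+\lambda)r<1$, $q<1$ and $\alpha/(1-q)\leqslant r$, where*
$$\hat\tau=\frac{\tau}{1-\tau(L+\lambda)r},\qquad K_0=\frac{L\varepsilon_0}{2}+\rho_0+\frac{\omega(\varepsilon_0)}{\varepsilon_0},\qquad q=\hat\tau K_0.$$

*Then there are a solution $x^*$ of (2) and a sequence $(x_k)$ satisfying (3), with $x_0=x$ and $\|x_k-x^*\|\leqslant q^k\alpha/(1-q)$ for all $k\geqslant0$.*

The proof uses the following consequence of Theorem 1.

**Lemma 1** *Let $a,z\in X$, and let $\kappa,\mu>0$ with $\kappa\mu<1$. Suppose that $\Psi_a$ is metrically regular with modulus $\kappa$ on a neighbourhood of $(0,0)$, or on a set $V_{r,s}(\Psi_a,0)$ with $r,s>0$. Suppose also that*
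$$\|Df(z)-Df(a)\|\rho+\sigma_{H(a),H(z)}(u,\rho)\leqslant\mu\rho\tag{9}$$
*for all sufficiently small $\|u\|$ and $\rho>0$. Then $\Psi_z$ is metrically regular on $X\times Y$ with modulus $\kappa/(1-\kappa\mu)$.*

*Proof* When the graph is a cone, both sides of (1) are positively homogeneous in $(x,y)$. Any pair for which the right-hand side is finite can be scaled into a given set of either kind. Hence regularity on such a set is equivalent to regularity on $X\times Y$, with the same modulus.

In formula (4) for $\sigma_{\Psi_a,\Psi_z}(u,\rho)$, the linear parts contribute the vector $(Df(z)-Df(a))(u-v)$. So $\sigma_{\Psi_a,\Psi_z}(u,\rho)$ is at most the left-hand side of (9). Now apply Theorem 1 with $\bar x=0$ and small radii. □

*Proof of Theorem 3* By Lemma 1, every $\Psi_z$ with $z\in\Omega_x$ is metrically regular on $X\times Y$ with modulus $\hat\tau$. Call $\bar{\mathbb B}_X(z,t/(1-q))$ *admissible* if it lies in $\Omega_x$, $t\leqslant\varepsilon_0$, and there is a Newton step $v$ at $z$ with $\|v\|<t$. Since $0\in\Psi_x(0)$, assumptions (i), (ii) and (v) show that $\bar{\mathbb B}_X(x,\alpha/(1-q))$ is admissible.

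Given an admissible ball and such a step $v$, put $z'=z+v$. The ball $\bar{\mathbb B}_X(z',qt/(1-q))$ lies in the given one. Write
$$f(z)+Df(z)v+h+y=0,\qquad h\in H(z)(v),\quad y\in F(z).$$
By (8) with $z$ and $z'$ exchanged, there are $y'\in F(z')$ and $h'\in H(z')(-v)$ with $\|y-y'-h'\|\leqslant\rho_0t$. Therefore
$$\begin{aligned}\|f(z')+y'\|&\leqslant\|f(z')-f(z)-Df(z)v\|+\|h+h'\|+\|y-y'-h'\|\\&<\tfrac12Lt^2+\omega(t)+\rho_0t\leqslant K_0t,\end{aligned}\tag{10}$$
where the last inequality uses the convexity of $\omega$. The regularity of $\Psi_{z'}$ at $(0,-f(z')-y')$ gives a Newton step at $z'$ of norm less than $\hat\tau K_0t=qt$. So the smaller ball is admissible.

We obtain nested balls $\bar{\mathbb B}_X(x_k,q^k\alpha/(1-q))$ whose centres satisfy (3) and converge to their common point $x^*$. By (10), $d(-f(x_k),F(x_k))\to0$. As $f$ is continuous and $F$ is closed, $x^*$ solves (2). □

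Since Lemma 1 gives regularity on the whole space, the local result needs no control of neighbourhoods in $Y$. The next statement covers Theorem 4 and Corollary 1 of [1].

**Theorem 4 (local convergence)** *Let $x^*$ solve (2), and let $Df$ be $L$-Lipschitz on $\mathbb B_X(x^*,r)$, where $L,r>0$. Let $\eta,\varphi:\mathbb R_+\to\mathbb R_+$, with $\varphi$ continuous at $0$, and put $\theta^*=\limsup_{t\downarrow0}\eta(t)/t$. Suppose that for every $x\in\mathbb B_X(x^*,r)$,*

(i) *$F(x^*)\subset F(x)+H(x)(x^*-x)+\eta(\|x^*-x\|)\bar{\mathbb B}_Y$;*

(ii) *$\sigma_{H(x^*),H(x)}(u,\rho)\leqslant\varphi(\|x-x^*\|)\rho$ for $\|u\|\leqslant r$ and $0<\rho\leqslant r$.*

*Assume that $\Psi_{x^*}$ is metrically regular on a neighbourhood of $(0,0)$ with modulus $\tau^*$, and that $\tau^*(\theta^*+\varphi(0))<1$. Then there is $\alpha\in(0,r)$ such that each $x_0\in\mathbb B_X(x^*,\alpha)$ starts a sequence which satisfies (3) and converges to $x^*$ at least linearly, and superlinearly if $\theta^*=0$.*

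*Proof* For small $t>0$, put
$$\tau_t=\frac{\tau^*}{1-\tau^*(Lt+\varphi(t))},\qquad c(t)=\tau_t\Big(Lt+\frac{\eta(t)}t\Big).$$
Then $\limsup_{t\downarrow0}c(t)=\tau^*\theta^*/(1-\tau^*\varphi(0))<1$. Choose $\alpha\in(0,r)$ so that the denominator of $\tau_t$ is positive on $(0,\alpha)$ and $\sup_{0<t<\alpha}c(t)<1$.

Let $u=x^*-x$ have norm $t\in(0,\alpha)$. By Lemma 1, $\Psi_x$ is metrically regular on $X\times Y$ with modulus $\tau_t$. Since $-f(x^*)\in F(x^*)$, assumption (i) gives $y\in F(x)$ and $h\in H(x)(u)$ with $\|f(x^*)+y+h\|\leqslant\eta(t)$. Consequently,
$$d\big(-f(x)-y,\Psi_x(u)\big)\leqslant\|f(x)+Df(x)u-f(x^*)\|+\eta(t)<Lt^2+\eta(t).$$
So there is a Newton step $v$ at $x$ with
$$\|x+v-x^*\|=\|v-u\|\leqslant c(t)\|x-x^*\|.$$
At $x=x^*$ we take $v=0$. Iterating gives linear convergence. If $\theta^*=0$, then $c(t)\to0$ as $t\downarrow0$, and the convergence is superlinear. □

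## 4 Two Illustrative Examples

*Example 1 (contractions)* Let $T:X\rightrightarrows X$ have nonempty closed values and be Lipschitz for the Hausdorff distance, with constant $\mu\in(0,1)$. Take $\Phi(u)=\{u\}$ and $\Psi(u)=u-T(u)$. Then $\Psi$ is closed and
$$\sigma_{\Phi,\Psi}(u,\rho)=\sup_{a\in T(u)}\ \sup_{\|v-u\|\leqslant\rho}d(a,T(v))\leqslant\mu\rho.$$
Theorem 1, with $\kappa=1$ and large radii, gives
$$d(x,\operatorname{Fix}T)\leqslant\frac{d(x,T(x))}{1-\mu}.$$
It therefore contains the set-valued contraction principle [6, 13] for mappings on a Banach space. For $T(u)=\{\mu u\}$ equality holds, so the modulus in Theorem 1 cannot be improved.

*Example 2 (closedness of the approximations)* Let $X=Y=\mathbb C$, viewed as $\mathbb R^2$, and take $f(z)=z+z^2$, $F\equiv\{0\}$ and $x=10^{-3}$. For $z\in\{x,0,-1\}$, let $H(z)(u)$ be the disc $\{h:|h|\leqslant10^{-4}|u|\}$. For every other $z$, delete from this disc the points $h$ for which $Df(z)u+h$ is a positive multiple of $-f(z)$.

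The graphs are cones containing the origin. The values remain dense in the discs, so $\sigma_{H(x),H(z)}=0$ and (8) holds for every $\rho_0>0$. The mapping $\Psi_x$ is regular on $X\times Y$ with modulus $1$. Indeed, $|y-1.002v|-10^{-4}|v|$ decreases at a rate greater than $1$ as $v$ moves straight to $y/1.002$, where it is nonpositive. Hence all assumptions of Theorem 3 other than the closedness of $H(z)$ hold, with
$$L=2,\quad\tau=\lambda=1,\quad r=\rho_0=0.1,\quad s=\varepsilon_0=0.01,\quad\omega(t)=2\cdot10^{-4}t.$$
A Newton step $v$ at $x$ satisfies $|0.001001+1.002v|\leqslant10^{-4}|v|$, which excludes $x+v\in\{x,0,-1\}$. By construction, there is then no Newton step at $x+v$. The iteration (3) stops after one step.
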